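\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,square]{natbib}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle#1,#2\right\rangle}

\title{Delayed Variance Reduction\\ When the Scheduler Sees Future Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask whether non-convex variance reduction tolerates arrival times that depend on samples not yet used, as can happen with prefetched or publicly seeded data. Ordered recursive momentum, which needs $O(\epsilon^{-3})$ evaluations when this dependence is excluded, does not. If the scheduler knows the sample stream and may delay responses by a single round, the worst-case squared gradient norm after $T$ updates is $\Theta(L\Delta_f/\log T)$ under the best tuning, even for smooth losses with bounded noise. If the scheduler sees only one sample ahead, the complexity is exponential in the maximum delay. We then give a nested method that needs $\widetilde O((1+p)L\Delta_f\sigma\epsilon^{-3})$ evaluations against a scheduler that knows the whole stream and may withhold $p$ responses for any length of time. For fixed $p$, this is optimal up to logarithms. A variant with deterministic queries succeeds for all schedules simultaneously with $\widetilde O(\epsilon^{-10/3})$ evaluations.
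\end{abstract}

\section{Introduction}

This paper examines an independence condition behind the analysis of delayed stochastic optimization. SARAH, SPIDER, and STORM track the gradient by adding sampled differences along the iterates \citep{nguyen,fang,cutkosky}. \citet{jiang} show that an ordered form of STORM keeps its $\epsilon^{-3}$ complexity when these corrections return late; see also \citet{dahan}. Their arrival times may depend on every sample used so far, but on no later sample. The adversary of \citet{alistarh} likewise reacts to coin flips already made, and \citet{leblond} explain how easily an implementation loses the independence between an iterate and its sample.

Later samples often exist already. They wait in a prefetch queue, or they are determined by a published seed. We therefore let the scheduler see the next $\ell$ samples. Unlike the attacker of \citet{shumailov}, it cannot reorder the data. The samples remain independent, every gradient is computed correctly, and only the arrival times are chosen. With unlimited lookahead, the question is whether a typical sample stream is good for all schedules at once.

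We first answer this question for the ordered estimator. Suppose that no response is more than one round late. For every learning rate and every momentum parameter $\alpha\leq1/2$, there is a problem on which a uniformly chosen iterate satisfies
\[
\E\norm{\nabla f(x_R)}^2=\Omega\!\left(\frac{\ell}{T}\min\left\{\sigma^2,\frac{L\Delta_f}{\log(2\ell)}\right\}\right),\qquad 1\leq\ell\leq T.
\]
Here $T$ counts updates, and $\sigma^2$, $L$, and $\Delta_f$ bound the variance, the smoothness, and the initial gap. For $\ell=T$ and smooth losses with bounded noise, we prove a matching upper bound. The complexity thus rises from $O(\epsilon^{-3})$ to $\exp(\Theta(L\Delta_f/\epsilon^2))$. The lower bound also holds for asynchronous SGD, and it removes the $\sqrt n$ advantage for finite sums. Section~\ref{sec:one} shows that under average smoothness, lookahead one already makes the complexity exponential in the maximum delay.

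We next show that variance reduction itself remains possible, even without a maximum delay. Suppose only that at most $p$ responses are outstanding in each round. The method of Section~\ref{sec:nested} has complexity
\[
\widetilde O\!\left(\frac{(1+p)L\Delta_f\sigma}{\epsilon^3}\right)
\]
against unlimited lookahead. Up to logarithms, this is the bound that \citet[Corollary~5]{jiang} obtain with no lookahead. The method uses fresh random choices at the server. Section~\ref{sec:deterministic} removes them and obtains a guarantee for all schedules simultaneously, with complexity
\[
\widetilde O\!\left(\frac{L\Delta_f}{\epsilon^2}\left((1+p)^{1/3}\Bigl(\frac\sigma\epsilon\Bigr)^{4/3}+\frac{p\sigma}{\epsilon}\right)\right).
\]
Both methods work by limiting the number of trajectories among which the scheduler can choose.

\section{Problem Setting}

The objective is $f(x)=\E_\xi[f(x;\xi)]$ on $\R^d$, and the target is an output with $\E\norm{\nabla f(x_R)}^2\leq\epsilon^2$. The numbers $L,\sigma,\Delta_f$ are positive. The letters $c,C$ denote positive absolute constants, which may change between occurrences. The notation $\widetilde O$ hides powers of $\log(2(1+p)\sigma/\epsilon)$.

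\begin{assumption}[Initial gap]\label{ass:gap}
We have $f(x_0)-\inf f\leq\Delta_f$.
\end{assumption}

\begin{assumption}[Average smoothness and bounded variance]\label{ass:avg}
For all $x,y$, we have $\E_\xi\nabla f(x;\xi)=\nabla f(x)$ and
\[
\E_\xi\norm{\nabla f(x;\xi)-\nabla f(x)}^2\leq\sigma^2,\qquad
\E_\xi\norm{\nabla f(x;\xi)-\nabla f(y;\xi)}^2\leq L^2\norm{x-y}^2.
\]
\end{assumption}

These conditions imply that $f$ is $L$-smooth and $\norm{\nabla f(x_0)}^2\leq2L\Delta_f$. Section~\ref{sec:stream} works with a smaller class.

\begin{assumption}[Smooth losses with bounded noise]\label{ass:reg}
Assumption~\ref{ass:avg} holds, every $f(\cdot;\xi)$ is $L$-smooth, and $\norm{\nabla f(x;\xi)-\nabla f(x)}\leq\sigma$ for all $x,\xi$.
\end{assumption}

\subsection{Schedules and lookahead}

The stream $\xi_0,\xi_1,\ldots$ consists of independent samples. In round $t$, the server collects the available responses and then chooses two points. Task $t$ evaluates $\nabla f(\cdot;\xi_t)$ at both. Its response becomes available in round $A_t\in\{t+1,t+2,\ldots\}\cup\{\infty\}$. Write $\mathcal M_t=\{j<t:A_j>t\}$. For an integer $p\geq0$ and $0\leq\tau\leq\infty$, the admissible schedules are
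\[
\mathcal A(p,\tau)=\{A:\ |\mathcal M_t|\leq p\text{ and }A_t\leq t+1+\tau\text{ for all }t\}.
\]
A scheduler has \emph{lookahead $\ell$} if its deliveries in round $t$ depend only on the execution so far and on $\xi_t,\ldots,\xi_{t+\ell-1}$. The case $\ell=0$ is the model of \citet{jiang}. For $\ell=\infty$, the scheduler knows the whole stream. It never knows random choices that the server has yet to make.

\subsection{The ordered estimator}

Algorithm~1 of \citet{jiang} starts from the average $v_0$ of $B$ separately sampled gradients at $x_0$. With $\beta=1-\alpha$, it sets
\begin{equation}\label{eq:orm}
\begin{gathered}
x_{t+1}=x_t-\eta v_t,\qquad
\delta_t=\nabla f(x_{t+1};\xi_t)-\beta\nabla f(x_t;\xi_t),\\
v_t=\beta^tv_0+\sum_{j:A_j\leq t}\beta^{t-j-1}\delta_j.
\end{gathered}
\end{equation}
All of their parameter choices have $\alpha\leq1/16$. The error of a uniformly chosen iterate is
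\[
\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(x_t)}^2.
\]
Suppose that the initialization and the tasks before round $t$ all return gradients of one function $G$. The complete sum of corrections then telescopes, so
\begin{equation}\label{eq:stale}
v_t=\nabla G(x_t)\ \text{ if }\mathcal M_t=\emptyset,\qquad
v_t=\beta\nabla G(x_{t-1})\ \text{ if }\mathcal M_t=\{t-1\}.
\end{equation}

\begin{lemma}\label{lem:quad}
For every $\eta$ and $T$, there is a noiseless problem satisfying Assumptions~\ref{ass:gap} and~\ref{ass:reg} on which \eqref{eq:orm}, run without delays, has $\mathcal E_T\geq\frac14\min\{L\Delta_f,\Delta_f/(\eta T)\}$. If $\eta L\geq2$, there is such a problem with $\mathcal E_T\geq2L\Delta_f$.
\end{lemma}

\begin{proof}
Take $f(x)=\lambda x^2/2$ with $\lambda x_0^2/2=\Delta_f$. By \eqref{eq:stale}, $x_t=(1-\eta\lambda)^tx_0$. The choice $\lambda=\min\{L,1/(2\eta T)\}$ gives $|x_t|\geq|x_0|/2$ for $t<T$, and hence $\mathcal E_T\geq\lambda\Delta_f/2$. If $\eta L\geq2$, the choice $\lambda=L$ gives $|x_t|\geq|x_0|$.
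\end{proof}

\subsection{Scaling and cutoffs}

We build hard problems $F(x;\xi)$ with $x_0=0$ whose smoothness, noise, and gap parameters are at most an absolute constant $C_1\geq2$. Then
\begin{equation}\label{eq:scale}
f(x;\xi)=\lambda a^2F(x/a;\xi),\qquad\lambda=\frac L{C_1},\qquad\lambda^2a^2=\frac{\min\{\sigma^2,L\Delta_f\}}{C_1^2}
\end{equation}
has parameters $L,\sigma,\Delta_f$. A run on $f$ with learning rate $\eta$ is a rescaled run on $F$ with learning rate $\gamma=\eta L/C_1$. Squared gradient norms are multiplied by $\lambda^2a^2$.

Fix a smooth even function $\chi:\R\to[0,1]$ that equals one on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. Put $\phi(s)=\int_0^s\chi$, and write $\chi(y)=\chi(\norm y)$ for vectors. For a point $w$, a unit vector $e$, and $r>0$, let
\[
Q_{w,e,r}(x)=r\inner e{x-w}\chi\bigl((x-w)/r\bigr).
\]
This function is supported within distance $2r$ of $w$. In every dimension,
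\begin{equation}\label{eq:tilt}
\nabla Q_{w,e,r}(w)=re,\qquad|Q_{w,e,r}|\leq2r^2,\qquad\norm{\nabla Q_{w,e,r}}\leq Cr,\qquad\norm{\nabla^2Q_{w,e,r}}\leq C.
\end{equation}

\section{Recursive Estimators with Delays of One Round}\label{sec:stream}

We begin with the smallest nontrivial class of schedules, $\mathcal A(1,1)$. Without lookahead, these delays change the guarantees of \citet{jiang} only by a constant factor.

\subsection{Convergence rates}

\begin{theorem}\label{thm:lower}
Let $1\leq\ell\leq T$, $\eta>0$, $0\leq\alpha\leq1/2$, and $B\geq1$. There are a problem satisfying Assumptions~\ref{ass:gap} and~\ref{ass:reg} and a scheduler in $\mathcal A(1,1)$ with lookahead $\ell$ for which \eqref{eq:orm} has
\begin{equation}\label{eq:lower}
\mathcal E_T\geq\frac{c\,\ell}{T}\min\left\{\sigma^2,\frac{L\Delta_f}{\log(2\ell)}\right\}.
\end{equation}
If $\eta L\ell\geq C\log(2\ell)$, the logarithm in \eqref{eq:lower} can be omitted.
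\end{theorem}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:gap} and~\ref{ass:reg}, let $T\geq4$, $B=1$, $\alpha=T^{-1/2}$, and $\eta=\log T/(20LT)$. For every scheduler in $\mathcal A(1,1)$ with unlimited lookahead, \eqref{eq:orm} has
\[
\mathcal E_T\leq C\left(\frac{L\Delta_f}{\log T}+\frac{\sigma^2}{\sqrt T}\right).
\]
\end{theorem}

\begin{remark}
Take $\ell=T$. The best tuning then needs $\exp(\Theta(L\Delta_f/\epsilon^2))$ updates as $\epsilon\to0$. With the usual learning rates of order $T^{-1/3}$ or $T^{-1/2}$, the worst-case error does not tend to zero at all.
\end{remark}

\begin{remark}[Asynchronous SGD]
The iteration $x_{t+1}=x_t-\eta\nabla f(x_{t-d_t};\xi_t)$ with $d_t\in\{0,1\}$ obeys \eqref{eq:stale} with $\beta=1$. The proof of Theorem~\ref{thm:lower} uses no other property of the method, so the theorem holds for this iteration as well.
\end{remark}

For a sum of $n$ components, Algorithm~2 of \citet{jiang} uses \eqref{eq:orm} with $\alpha=0$ and restarts from an exact gradient every $q$ rounds. With one uniform index per task, it issues $n\lceil T/q\rceil+2T$ evaluations. Without lookahead, $O(n+\sqrt nL\Delta_f/\epsilon^2)$ evaluations suffice in $\mathcal A(1,1)$.

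\begin{corollary}\label{cor:finite}
Let $n\geq2$ and $\epsilon^2\leq cL\Delta_f/\log n$. Suppose that some choice of $q,\eta,T$ gives $\mathcal E_T\leq\epsilon^2$ for all averages of $n$ $L$-smooth components satisfying Assumption~\ref{ass:gap} and all schedulers in $\mathcal A(1,1)$ with lookahead $n$. Then this method issues $\Omega(nL\Delta_f/(\epsilon^2\log n))$ evaluations.
\end{corollary}

\subsection{Steering the iterate}

The scheduler writes a codeword into the iterate at a very small scale. A concave region enlarges it, and the iterate reaches a location assigned to that codeword. Giving independent noise to exponentially many codewords is an idea of \citet{feldman}. \citet{amir} use a related construction to make full-batch gradient descent overfit. Here the location is selected by timing alone, before any noise has entered the run.

\begin{lemma}\label{lem:steer}
There is an absolute constant $C_0\geq1$ with the following property. Let $m\geq1$ be an integer, $1/2\leq\beta\leq1$, and $0<\gamma\leq1/(2C_0)$. There are a set $\mathcal C$ with $|\mathcal C|\geq e^{m/8}$ and smooth functions $F$ and $P_\theta$, $\theta\in\mathcal C$, on $\R^{m+2}$ such that:
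\begin{enumerate}
\item[(i)] $F(0)-\inf F$, $\norm{\nabla^2F}$, $\norm{\nabla P_\theta}$, and $\norm{\nabla^2P_\theta}$ are at most $C_0$. The supports of the $P_\theta$ are disjoint and exclude the origin.
\item[(ii)] For each $\theta$, there is a set $S_\theta$ of positive integers for which the sequence
\[
x_0=0,\qquad x_{t+1}=x_t-\gamma\begin{cases}\nabla(F+P_\theta)(x_t),&t\notin S_\theta,\\ \beta\nabla(F+P_\theta)(x_{t-1}),&t\in S_\theta,\end{cases}
\]
avoids the support of every other $P_{\theta'}$. Moreover, $\norm{\nabla F(x_t)}\geq1/2$ for all $t\geq t_0:=4m+3+6\gamma^{-1}\log(8m/\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most an $e^{-m/8}$ fraction of $\{0,1\}^m$. Greedy selection gives a code $\mathcal C$ of the stated size with pairwise distances at least $m/4$.

Write $x=(s,y)\in\R\times\R^{m+1}$. Set $h=\gamma/(8m)$, $r_0=\gamma h^2$, and
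\[
w_j=\frac{r_0}{\sqrt m}e_j\quad(j\leq m),\qquad w_{m+1}=2r_0e_{m+1}-\frac12\sum_{j=1}^mw_j,\qquad s_j=\bigl((3+\beta)(j-1)+1\bigr)h.
\]
Define
\[
F(s,y)=-\frac h\gamma\phi(s)-\frac1\gamma\sum_{j=1}^{m+1}\chi\!\left(\frac{8(s-s_j)}h\right)\inner{w_j}y\chi(y)
-\int_0^{\norm y}r\bigl(1-\chi(r/r_0)\bigr)\chi(r/2)\,dr.
\]
The summands have disjoint supports in $s$, and $\norm{w_j}/\gamma\leq3h^2$. Their values and Hessians are therefore bounded by an absolute constant. The integrand vanishes outside $[r_0,4]$, is at most $r$, and has derivative bounded by an absolute constant. Hence $F$ satisfies (i).

Every vector $y_\theta=\sum_{j\leq m}\theta_jw_j+w_{m+1}$ has norm $r_0\sqrt{17}/2$, and distinct ones are at least $r_0/2$ apart. The unit vectors $u_\theta=y_\theta/\norm{y_\theta}$ are thus more than $1/5$ apart. Put
\[
P_\theta(s,y)=20\,Q_{u_\theta,u_\theta,1/20}(y).
\]
Its support lies in $\{\norm{y-u_\theta}\leq1/10\}$, so \eqref{eq:tilt} completes (i). The ray through $u_\theta$ misses the other supports. Indeed, $\norm{ru_\theta-u_{\theta'}}\leq1/10$ with $r\geq0$ would give $|r-1|\leq1/10$ and $\norm{u_\theta-u_{\theta'}}\leq1/5$.

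For (ii), let $S_\theta$ contain $4j-1$ when $\theta_j=1$ and $4j-3$ when $\theta_j=0$, for $j=1,\ldots,m$. Consider the four rounds $4j-4,\ldots,4j-1$. Measure $s$ in units of $h$ from $s_j-h$, so that the $j$th summand is supported in $[3/4,5/4]$ and is flat in $s$ at $1$. By induction on $j$, the visited positions are
\[
0,\ 1,\ 2,\ 3,\ 3+\beta\quad\text{if }\theta_j=1,\qquad\qquad0,\ 1,\ 1+\beta,\ 2+\beta,\ 3+\beta\quad\text{if }\theta_j=0.
\]
Only position $1$ meets a summand. In the first case, the gradient there is used exactly once and adds $w_j$ to $y$. In the second case, it is never used. Throughout these rounds, $0\leq s\leq1$ and $\norm y\leq r_0$. Thus $\phi'(s)=\chi(y)=1$, and neither the integral nor $P_\theta$ contributes. Both cases end at position $0$ of the next block, which completes the induction.

Round $4m+1$ adds $w_{m+1}$, so $y=y_\theta$ at time $4m+2$. From then on, $s$ is nondecreasing and lies beyond all summands. The vector $y$ stays on its ray, say $y=\varrho_tu_\theta$, and $\varrho_{t+1}=\Phi(\varrho_t)$, where $\Phi$ is the gradient step for $F+P_\theta$ along the ray. This map is nondecreasing because $2C_0\gamma\leq1$. Also,
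\[
\Phi(\varrho)=(1+\gamma)\varrho\quad\text{for }2r_0\leq\varrho\leq9/10,\qquad\Phi(1)=1.
\]
Hence $\varrho_t$ is nondecreasing, stays at most one, and reaches $1/2$ within $\lceil2\gamma^{-1}\log(1/r_0)\rceil$ further rounds. Finally, $1/r_0\leq(8m/\gamma)^3$ and $\norm{\nabla_yF(x_t)}=\varrho_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Set $\rho=1/512$ and $C_1=C_0(1+4/\rho)$. Let $C_2$ be a sufficiently large absolute constant. If $\eta L\geq2$ or $\eta L\ell<C_2\log(2\ell)$, Lemma~\ref{lem:quad} proves the claim. We may therefore assume
\begin{equation}\label{eq:range}
C_2\log(2\ell)\leq\eta L\ell<2\ell.
\end{equation}
Apply Lemma~\ref{lem:steer} with $\gamma=\eta L/C_1\leq1/(2C_0)$ and $m=\lfloor\ell/16\rfloor$. For large $C_2$, condition \eqref{eq:range} gives $\ell\geq32$, $m\geq\ell/32$, and $\gamma\geq1/\ell$. Consequently,
\[
t_0\leq\frac\ell4+3+\frac{12C_1\ell}{C_2}\leq\frac\ell2.
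\]

A sample $\xi$ consists of independent variables $\xi(\theta)$, $\theta\in\mathcal C$. Each equals $1$ with probability $1-\rho$ and $-(1-\rho)/\rho$ otherwise. Define
\begin{equation}\label{eq:instance}
F(x;\xi)=F(x)+\sum_{\theta\in\mathcal C}\xi(\theta)P_\theta(x).
\end{equation}
The mean of this loss is $F$. Since the supports are disjoint, Assumptions~\ref{ass:gap} and~\ref{ass:reg} hold with all three parameters equal to $C_1$.

Call $\theta$ \emph{favorable} if $\xi_t(\theta)=1$ for every $t<\ell$. These events are independent across codewords, and each has probability
\[
(1-\rho)^\ell\geq e^{-\ell/256}\geq e^{-m/8}\geq1/|\mathcal C|.
\]
A favorable codeword therefore exists with probability at least $1-1/e$. The scheduler can identify one in round $0$. It delays task $t-1$ by one round for each $t\in S_\theta$ and delivers all other responses immediately. If no codeword is favorable, it delays nothing.

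Suppose that $\theta$ is favorable. On the sequence in Lemma~\ref{lem:steer}(ii), the initialization and the first $\ell$ tasks return gradients of $F+P_\theta$. By \eqref{eq:stale} and induction, the run follows this sequence for $t<\ell$. At least $\ell/4$ of these iterates have $\norm{\nabla F(x_t)}\geq1/2$. After the scaling \eqref{eq:scale}, we obtain $\mathcal E_T\geq c(\ell/T)\min\{\sigma^2,L\Delta_f\}$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Let $\ell=\min\{q,\lfloor n/2\rfloor,T\}$ and $\sigma^2=L\Delta_f$. We repeat the preceding proof within the first epoch. Lemma~\ref{lem:quad} applies with identical components. Under \eqref{eq:range}, a large $C_2$ ensures that $k=\lfloor\rho n/2\rfloor\geq\rho n/4$.

For each $\theta$, choose an independent uniform set $I_\theta$ of $k$ indices. Let component $i$ be \eqref{eq:instance}, with $\xi(\theta)=1$ for $i\notin I_\theta$ and $\xi(\theta)=-(n-k)/k$ otherwise. The components average to $F$, and $|\xi(\theta)|\leq4/\rho$. The set $I_\theta$ avoids any $\ell$ given indices with probability at least $(1-2k/n)^\ell\geq(1-\rho)^\ell$. By averaging, some fixed choice of the sets admits a favorable codeword with probability at least $1-1/e$ over the sampled indices.

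In all cases, $\epsilon^2\geq c\ell L\Delta_f/(T\log n)$. The hypothesis on $\epsilon$ excludes $\ell=T$. The number of evaluations is then at least $nT/\min\{q,n/2\}\geq nT/(2\ell)$, which proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We show that every schedule stays close to gradient descent. As in the stability analysis of \citet{hardt}, the total step length is too small for a perturbation to grow. Let $\nu=\eta LT=(\log T)/20$ and $G=\sigma+\sqrt{2L\Delta_f}$. Note that $\eta L\leq\alpha/4$.

Following \citet{jiang}, define the complete estimator by $u_0=v_0$ and $u_{t+1}=\beta u_t+\delta_t$. Then $v_t$ equals $u_t$ or $u_t-\delta_{t-1}=\beta u_{t-1}$. The field $Z_t=\nabla f(\cdot;\xi_t)-\nabla f$ is bounded by $\sigma$ and is $2L$-Lipschitz. The error $e_t=u_t-\nabla f(x_t)$ satisfies
\begin{equation}\label{eq:err}
e_{t+1}=(1-\alpha)e_t+\alpha Z_t(x_t)+Z_t(x_{t+1})-Z_t(x_t).
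\end{equation}
Put $V_t=\max_{j\leq t}\norm{u_j}$. Since $\norm{x_{t+1}-x_t}\leq\eta V_t$,
\[
\norm{e_t}\leq\sigma+\frac{2\eta L}\alpha V_t\leq\sigma+\frac{V_t}2,\qquad
\norm{\nabla f(x_t)}\leq\sqrt{2L\Delta_f}+\eta L\sum_{j<t}V_j.
\]
By induction, for $t\leq T$,
\[
V_t\leq2G+2\eta L\sum_{j<t}V_j\leq2G(1+2\eta L)^t\leq V:=2Ge^{2\nu}.
\]
It follows that $\norm{e_t}\leq V$, $\norm{\nabla f(x_t;\xi_t)}\leq V/2$, and $\norm{\delta_t}\leq\alpha V/2+\eta LV\leq\alpha V$. Summing \eqref{eq:err} and using $\norm{v_j-u_j}\leq\alpha V$ gives
\[
\Bigl\|\sum_{j<t}\bigl(v_j-\nabla f(x_j;\xi_j)\bigr)\Bigr\|\leq\alpha VT+\frac{2V+2\nu V}\alpha=(3+2\nu)V\sqrt T.
\]

Let $\bar x_t$ be exact gradient descent from $x_0$ with learning rate $\eta$, and let $W=\max_{t\leq T}\|\sum_{j<t}Z_j(\bar x_j)\|$. This variable does not involve the schedule, and Doob's inequality gives $\E W^2\leq4\sigma^2T$. For every schedule,
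\[
\norm{x_t-\bar x_t}\leq\eta L\sum_{j<t}\norm{x_j-\bar x_j}+\eta\bigl(W+(3+2\nu)V\sqrt T\bigr).
\]
The discrete Gronwall inequality now yields
\[
L^2\,\E\max_{t\leq T}\norm{x_t-\bar x_t}^2\leq\frac{\nu^2e^{2\nu}}{T^2}\E\bigl(W+(3+2\nu)V\sqrt T\bigr)^2\leq\frac{CG^2e^{10\nu}}T=\frac{CG^2}{\sqrt T}.
\]
Since $\eta L\leq1$, we have $T^{-1}\sum_{t<T}\norm{\nabla f(\bar x_t)}^2\leq2\Delta_f/(\eta T)=40L\Delta_f/\log T$. The $L$-smoothness of $f$ combines these two bounds into the claim. \qed

\section{The Effect of a Single Visible Sample}\label{sec:one}

Lookahead one means that $\xi_t$ is drawn just before the deliveries of round $t$, instead of just after them. Under Assumption~\ref{ass:avg}, this exchange alone turns an additive dependence on the delay into an exponential one.

\begin{theorem}\label{thm:one}
Let $\tau,T,B\geq1$ be integers, $\eta>0$, and $0\leq\alpha\leq1/16$. There are a problem satisfying Assumptions~\ref{ass:gap} and~\ref{ass:avg} and a scheduler in $\mathcal A(\tau,\tau)$ with lookahead one for which \eqref{eq:orm} has
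\[
\mathcal E_T\geq c\min\{\sigma^2,L\Delta_f\}\min\left\{1,\frac{(3/2)^\tau}{T^7}\right\}.
\]
\end{theorem}

\begin{remark}
Any complexity polynomial in $1/\epsilon$ therefore requires $\tau=O(\log(1/\epsilon))$. Without lookahead, $\tau=O(\sigma/\epsilon)$ preserves the optimal order \citep[Theorem~1]{jiang}.
\end{remark}

\begin{proof}
By Lemma~\ref{lem:quad}, we may assume $1/T<\eta L<2$ and $T\geq4$. We may also assume $T\geq\tau+3$. Otherwise replace $\tau$ by $T-3$, and note that $(3/2)^{T-3}/T^7$ is bounded below by an absolute constant.

Let $\gamma=\eta L/C_1\leq1$, where $C_1$ is a sufficiently large absolute constant. Set
\[
h=\min\{\gamma,1/\tau\},\qquad s_t=h\sum_{i<t}\beta^i,\qquad r_1=\frac{h\beta^\tau}5,\qquad r_2=\frac{\gamma\beta^\tau r_1}5.
\]
Write $x=(s,y,z)\in\R\times\R^\tau\times\R$. Let $e_j$ and $e_z$ be the unit vectors for the coordinates $y_j$ and $z$. Define
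\[
F(x)=-\frac h\gamma\phi(s)+\sum_{j=1}^\tau Q_{(s_j,0),e_j,r_1}(s,y)+\frac{z^2}2.
\]
The numbers $s_0,\ldots,s_\tau$ are at least $5r_1$ apart. Thus the summands have disjoint supports that exclude the origin.

The scheduler delivers nothing before round $\tau$. With noiseless gradients, $v_t=\beta^tv_0$ for $t<\tau$, and $x_t=(s_t,0,0)$ for $t\leq\tau$. For $j<\tau$, the $y$-part of $\delta_j$ is $r_1(e_{j+1}-\beta e_j)$, where $e_0=0$. If the set $S\subseteq\{0,\ldots,\tau-1\}$ is delivered in round $\tau$, the next iterate is
\[
x^S=x_\tau-\gamma\Bigl(\beta^\tau v_0+\sum_{j\in S}\beta^{\tau-j-1}\delta_j\Bigr).
\]
Let $j$ be the largest index at which two sets differ. The corresponding points differ by at least $5r_2$ in coordinate $y_{j+1}$. Comparing with the empty set also shows that $x^S$ is at least $5r_2$ from the $s$-axis when $S\neq\emptyset$.

A sample $\xi=(S,\varsigma)$ consists of a uniform nonempty set and an independent uniform sign. Put
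\[
F(x;\xi)=F(x)+\varsigma\sqrt{2^\tau-1}\,Q_{x^S,e_z,r_2}(x).
\]
At each $x$, at most one set $S$ contributes noise. By \eqref{eq:tilt}, the variance and $\E_\xi\norm{\nabla^2F(x;\xi)}^2$ are bounded by absolute constants. Integrating the Hessian along segments gives average smoothness. The gap is bounded as well, so \eqref{eq:scale} applies. The noise vanishes near the $s$-axis, and hence the initialization and the first $\tau$ tasks are indeed noiseless.

In round $\tau$, the scheduler sees $\xi_\tau=(S,\varsigma)$ and delivers exactly $S$. In round $\tau+1$, it delivers all remaining responses, including task $\tau$. The $z$-coordinate of $v_{\tau+1}$ is then $\varsigma\sqrt{2^\tau-1}\,r_2$. Since $\gamma,h\geq c/T$ and $2\beta^4\geq3/2$,
\[
\norm{\nabla F(x_{\tau+2})}^2\geq\gamma^2r_2^2(2^\tau-1)=\frac{\gamma^4h^2\beta^{4\tau}(2^\tau-1)}{625}\geq\frac{c\,(3/2)^\tau}{T^6}.
\]
Dividing by $T$ and applying \eqref{eq:scale} proves the theorem.
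\end{proof}

\section{Variance Reduction with a Public Sample Stream}\label{sec:nested}

Two situations admit an immediate remedy. If a maximum delay is known, the server can hold every response until its deadline. The effective schedule is then deterministic, and the analysis of \citet{jiang} applies. If one sample can be sent to $p+1$ workers, some copy always returns. We now consider $\mathcal A(p,\infty)$ with a new sample in every task, where neither remedy is available.

To omit lower-order terms, we assume from now on that
\begin{equation}\label{eq:eps}
0<\epsilon\leq\min\left\{\frac{L\Delta_f}\sigma,\frac{\sigma^3}{L\Delta_f}\right\}.
\end{equation}
In particular, $\epsilon\leq\sigma$. Let $\kappa=2^J$ and $N$ be the smallest powers of two with $\kappa\geq\sigma/\epsilon$ and $N\geq128L\Delta_f/\epsilon^2$. Condition \eqref{eq:eps} gives $N\geq128$ and $\kappa\leq N\leq256\kappa^3$.

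\subsection{The proposed method}

We use a dyadic form of the nested estimator of \citet{zhou}, similar to the tree estimators of \citet{asi}, together with normalized steps as in \citet{fang}. The index $i$ now counts steps, each of which occupies many rounds. The \emph{level} $j(i)$ is the largest $j\leq J$ such that $2^j$ divides $i$.

Step $i$ at level $j$ uses a batch of $n_j$ responses
\[
Y(\xi)=\begin{cases}\nabla f(x_i;\xi),&j=J,\\ \nabla f(x_i;\xi)-\nabla f(x_{i-2^j};\xi),&j<J.\end{cases}
\]
Let $\widehat Y_i$ be the mean estimate of Lemma~\ref{lem:mean} below, applied to this batch with $s=2^j\epsilon$. For $j<J$, project it onto the ball of radius $2^j\epsilon$ about the origin. Then set
\begin{equation}\label{eq:nested}
g_i=\begin{cases}\widehat Y_i,&j=J,\\ g_{i-2^j}+\widehat Y_i,&j<J,\end{cases}\qquad\quad x_{i+1}=x_i-\frac\epsilon{8L}\frac{g_i}{\norm{g_i}},
\end{equation}
with no move when $g_i=0$. For a parameter $\Lambda$ chosen below, the batch sizes are
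\begin{equation}\label{eq:batch}
n_j=4^j\left\lceil C_*(J+1)^2\left(1+\frac{2^j\Lambda}N\right)\right\rceil,\qquad C_*=4\cdot10^6.
\end{equation}

The server issues several candidate batches for each step and uses one of them, drawn after the deliveries. The scheduler affects the step only if that candidate is incomplete. Low-level steps are frequent but cheap, so they receive the most candidates.

\begin{algorithm}[ht]
\caption{Nested variance reduction with candidate batches}\label{alg:nested}
\begin{algorithmic}[1]
\Require Initial point $x_0$, bound $p$, parameters $N,J,\Lambda$
\For{$i=0,\ldots,N-1$}
\State Set $j=j(i)$ and issue $K_j=(p+1)2^{J-j}$ batches of $n_j$ tasks each.
\State Collect the responses available in the next round.
\State Draw $r_i$ uniformly from $\{1,\ldots,K_j\}$.
\State Select batch $r_i$ if it is complete, and the first complete batch otherwise.
\State Compute $g_i$ and $x_{i+1}$ by \eqref{eq:nested}.
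\EndFor
\State Let $I$ contain the $N/2$ indices with the smallest $\norm{g_i}$.
\State Return $x_R$ with $R$ uniform in $I$.
\end{algorithmic}
\end{algorithm}

At most $p$ batches are incomplete and $K_j>p$, so a selection is always possible.

\subsection{Convergence guarantee}

\begin{theorem}\label{thm:random}
Under Assumptions~\ref{ass:gap} and~\ref{ass:avg} and condition \eqref{eq:eps}, choose
\[
D=\frac{2(J+1)N}\kappa+\log(4N^2),\qquad\Lambda=D\log\bigl(1+(p+1)\kappa N\bigr).
\]
For every scheduler in $\mathcal A(p,\infty)$ with unlimited lookahead, Algorithm~\ref{alg:nested} satisfies $\E\norm{\nabla f(x_R)}^2\leq\epsilon^2$. The number of issued evaluations is
\[
\widetilde O\!\left(\frac{(1+p)L\Delta_f\sigma}{\epsilon^3}\right).
\]
\end{theorem}

\begin{remark}
Under the same assumptions, in high dimension and for small $\epsilon$, every algorithm needs $\Omega(L\Delta_f\sigma/\epsilon^3)$ two-point queries even without delays \citep{arjevani}. Theorem~\ref{thm:random} is thus optimal up to logarithms for fixed $p$.
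\end{remark}

\begin{remark}[Cancellation]
The proof needs only that at most $p$ tasks of the current step are missing when that step ends. Unfinished tasks may be cancelled, and $p$ responses may be lost in every step. No complete initialization batch is assumed.
\end{remark}

\subsection{Estimation error}

The scheduler can concentrate its influence on a few batches. We therefore need one estimate that is accurate at many confidence levels. The next lemma is standard. It combines the median of means \citep{nemirovski,hsu} with selection among confidence levels, as in \citet{devroye}.

\begin{lemma}\label{lem:mean}
Let $Y_1,\ldots,Y_n$ be independent copies of a vector with mean $\mu$ and $\E\norm{Y_1-\mu}^2\leq s^2$. There is an estimate $\widehat\mu$, depending only on these vectors and on $s$, such that
\[
X=\min\left\{n,\frac{n\norm{\widehat\mu-\mu}^2}{(51s)^2}\right\}\qquad\text{satisfies}\qquad\E e^{X/2}\leq e^3.
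\]
\end{lemma}

\begin{proof}
For $1\leq k\leq n$, form $k$ disjoint groups of size $\lfloor n/k\rfloor\geq n/(2k)$. By Chebyshev's inequality, each group mean is within $a_k=4s\sqrt{2k/n}$ of $\mu$ with probability at least $15/16$. Hence more than half of them are, except with probability $2^k16^{-k/2}=2^{-k}$.

Let $\widehat\mu_k$ be the group mean at the center of the smallest ball containing more than half of the group means. On the preceding event, this ball has radius at most $2a_k$ and contains an accurate group mean. Thus $\norm{\widehat\mu_k-\mu}\leq3a_k$.

Choose $\widehat\mu=\widehat\mu_{\widehat k}$, where $\widehat k$ is the smallest $k$ such that $\norm{\widehat\mu_k-\widehat\mu_l}\leq6a_l$ for all $k\leq l\leq n$. Fix $k$. With probability at least $1-2^{1-k}$, we have $\norm{\widehat\mu_l-\mu}\leq3a_l$ for all $l\geq k$. Then $\widehat k\leq k$ and $\norm{\widehat\mu-\mu}\leq9a_k\leq51s\sqrt{k/n}$. Therefore $\Pr(X>k)\leq2^{1-k}$ for every integer $k\geq1$, and
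\[
\E e^{X/2}\leq\sum_{k\geq0}e^{(k+1)/2}2^{1-k}<e^3.\qedhere
\]
\end{proof}

A \emph{transcript} is a sequence $\omega=(\omega_0,\ldots,\omega_{N-1})$ of disjoint sets of task indices with $|\omega_i|=n_{j(i)}$. Its run is the recursion \eqref{eq:nested} in which step $i$ uses the samples indexed by $\omega_i$. This run is defined whether or not the server follows it. We take a union bound over transcripts, as in the description-length argument of adaptive data analysis \citep{dwork}.

\begin{lemma}\label{lem:uniform}
Let $\Omega$ be a fixed family of at most $e^\Lambda$ transcripts, where $\Lambda\geq\log(4N^3)$. Under Assumptions~\ref{ass:gap} and~\ref{ass:avg}, with probability at least $1-1/(4N^2)$, the run of every $\omega\in\Omega$ satisfies
\begin{equation}\label{eq:good}
\frac2N\sum_{i\in I}\norm{\nabla f(x_i)}^2\leq\frac{\epsilon^2}2.
\end{equation}
For every transcript and every stream, the left-hand side is at most $N^2\epsilon^2$.
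\end{lemma}

\begin{proof}
Fix $\omega$. The samples of step $i$ are independent of those used by earlier steps. Given the earlier steps, the response at level $j$ has variance at most $4^j\epsilon^2$. For $j=J$, this follows from $\sigma\leq\kappa\epsilon$. For $j<J$, it follows from $L\norm{x_i-x_{i-2^j}}\leq2^j\epsilon$, which also bounds the norm of the mean.

Let $X_i$ be the variable of Lemma~\ref{lem:mean} at step $i$. Level $j$ has at most $N/2^j$ steps. Successive conditioning and Markov's inequality show that
\begin{equation}\label{eq:score}
\sum_{i:j(i)=j}X_i\leq6\left(\frac N{2^j}+\Lambda\right)
\end{equation}
fails with probability at most $e^{-3\Lambda}$. Since $J+1\leq N$, it holds for all levels and all $\omega\in\Omega$ except with probability $Ne^{-2\Lambda}\leq1/(4N^2)$. We work on this event.

Let $\zeta_i$ be the difference between $\widehat Y_i$ and the mean that it estimates. We claim that
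\begin{equation}\label{eq:local}
\norm{\zeta_i}^2\leq51^24^j\epsilon^2X_i/n_j,\qquad j=j(i).
\end{equation}
For $j<J$, the projection does not increase the error and limits it to $2^{j+1}\epsilon$. This proves \eqref{eq:local} even when $X_i=n_j$. For $j=J$, the bound $N\leq256\kappa^3$ gives
\[
n_J\geq C_*\left(\kappa^2+\frac{\kappa^3\Lambda}N\right)\geq\frac{C_*}{256}\left(\frac N\kappa+\Lambda\right).
\]
By \eqref{eq:score}, we have $X_i<n_J$, so \eqref{eq:local} holds again.

The error $g_i-\nabla f(x_i)$ is a sum of terms $\zeta_a$, with at most one from each level. A term $\zeta_a$ of level $j$ appears only for $a\leq i<a+2^j$. Cauchy--Schwarz, \eqref{eq:score}, \eqref{eq:local}, and \eqref{eq:batch} give
\begin{equation}\label{eq:total}
\sum_{i<N}\norm{g_i-\nabla f(x_i)}^2\leq(J+1)\sum_{j=0}^J\frac{6\cdot51^2\,4^j\epsilon^2(N+2^j\Lambda)}{n_j}\leq\frac{6\cdot51^2}{C_*}N\epsilon^2\leq\frac{N\epsilon^2}{256}.
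\end{equation}

By smoothness,
\[
f(x_{i+1})\leq f(x_i)-\frac\epsilon{8L}\left(\norm{g_i}-\norm{g_i-\nabla f(x_i)}-\frac\epsilon{16}\right).
\]
Summing and using \eqref{eq:total} yields
\[
\frac1N\sum_{i<N}\norm{g_i}\leq\frac{8L\Delta_f}{\epsilon N}+\frac\epsilon{16}+\frac\epsilon{16}\leq\frac{3\epsilon}{16}.
\]
Thus $\norm{g_i}\leq3\epsilon/8$ for all $i\in I$. A second use of \eqref{eq:total} bounds the left-hand side of \eqref{eq:good} by $9\epsilon^2/32+\epsilon^2/64\leq\epsilon^2/2$. The last assertion follows from $\norm{\nabla f(x_i)}\leq\sqrt{2L\Delta_f}+N\epsilon/8\leq N\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

The task indices of all candidate batches are fixed in advance. A sequence of batch labels therefore specifies a transcript, and the server follows the run of its selected labels.

Let $H$ count the steps at which batch $r_i$ is incomplete. Given the whole stream and the execution before $r_i$ is drawn, this happens with probability at most $p/K_{j(i)}\leq2^{j(i)-J}$. These bounds sum to at most $(J+1)N/\kappa$. Hence
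\[
\E e^H\leq\prod_{i<N}\bigl(1+(e-1)2^{j(i)-J}\bigr)\leq e^{2(J+1)N/\kappa},\qquad\Pr(H>D)\leq\frac1{4N^2}.
\]
Let $\Omega(r)$ contain the label sequences that differ from $r=(r_i)_{i<N}$ in at most $D$ places. Each difference is specified by a step and a label, so
\[
|\Omega(r)|\leq\bigl(1+(p+1)\kappa N\bigr)^D=e^\Lambda.
\]
Also, $\Lambda\geq2D\geq\log(4N^3)$. The vector $r$ is independent of the stream, and Lemma~\ref{lem:uniform} applies conditionally on $r$. The actual run therefore satisfies \eqref{eq:good} except with probability $1/(2N^2)$. This gives
\[
\E\norm{\nabla f(x_R)}^2\leq\frac{\epsilon^2}2+\frac{N^2\epsilon^2}{2N^2}=\epsilon^2.
\]

Counting all candidate batches, whether or not they return, the number of evaluations is at most
\[
2\sum_{j=0}^J\frac N{2^j}K_jn_j=2(p+1)N\kappa\sum_{j=0}^J\frac{n_j}{4^j}\leq C(p+1)N\kappa(J+1)^2\left(J+1+\frac{\kappa\Lambda}N\right).
\]
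Since $\kappa\leq N\leq256\kappa^3$, we have $\kappa\Lambda/N=\widetilde O(1)$. Finally, $N\kappa=O(L\Delta_f\sigma/\epsilon^3)$. \qed

\section{Updates without Server Randomness}\label{sec:deterministic}

Algorithm~\ref{alg:nested} relies on labels that the scheduler cannot predict. We now make all queries deterministic functions of the received responses, as they are in \eqref{eq:orm}. Only the output index remains random.

\subsection{The proposed method}

We keep \eqref{eq:nested}, \eqref{eq:batch}, and the output rule. Let $k$ be the largest power of two not exceeding $\max\{1,(\kappa^2/(1+p))^{1/3}\}$. Then $k\leq\kappa$. Divide the steps into segments of length $k$.

The first step of a segment has a level $j$ with $2^j\geq k$. Put $G_j=2^j/k$. The server issues $G_j+p$ groups of $n_j/G_j$ tasks. In the next round, it takes the first $G_j$ complete groups as its batch.

For the remaining $k-1$ steps, the server runs $pk+1$ copies of the recursion from the current state. At each step, every copy issues one batch at its own iterates. In the round after all these batches have been issued, any copy with an incomplete batch is removed. The later slots of a removed copy are filled with ignored tasks, so all task indices remain fixed in advance. At most $p$ copies are removed per step, and some copy survives. The first survivor supplies the iterates and estimates of the segment.

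\subsection{Convergence guarantee}

\begin{theorem}\label{thm:det}
Under Assumptions~\ref{ass:gap} and~\ref{ass:avg} and condition \eqref{eq:eps}, choose
\[
\Lambda=\frac Nk\bigl((J+1)\log(p+1)+\log(pk+1)\bigr)+\log(4N^3).
\]
Then the method satisfies
\[
\E_\xi\left[\sup_{A\in\mathcal A(p,\infty)}\E_R\norm{\nabla f(x_R)}^2\right]\leq\epsilon^2.
\]
The number of issued evaluations is
\[
\widetilde O\!\left(\frac{L\Delta_f}{\epsilon^2}\left((1+p)^{1/3}\Bigl(\frac\sigma\epsilon\Bigr)^{4/3}+\frac{p\sigma}\epsilon\right)\right).
\]
\end{theorem}

For fixed $p$, this is $\widetilde O(\epsilon^{-10/3})$. For $p\geq\sqrt{\sigma/\epsilon}$, it agrees with Theorem~\ref{thm:random} up to logarithms.

\subsection{Proof of Theorem~\ref{thm:det}}

Under any schedule, the retained iterates form the run of a transcript. This transcript is determined by the groups selected at the start of each segment and by the surviving copy. A first step at level $j$ has at most
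\[
\binom{G_j+p}{G_j}\leq(p+1)^{G_j}
\]
selections. There are at most $N/2^j$ steps at this level, so they contribute a factor of at most $(p+1)^{N/k}$. The survivors contribute at most $(pk+1)^{N/k}$. All schedules therefore produce transcripts in one fixed family of size at most $e^\Lambda$. By Lemma~\ref{lem:uniform}, the expected supremum is at most $\epsilon^2/2+\epsilon^2/4$.

Since $\Lambda/N=\widetilde O(1/k)$, we have $n_j=\widetilde O(4^j(1+2^j/k))$. The number of tasks at level $j$, including ignored tasks, is at most
\begin{align*}
\frac N{2^j}(pk+1)n_j&=\widetilde O\bigl((1+p)Nk^2\bigr)&&\text{if }2^j<k,\\
\frac N{2^j}(G_j+p)\frac{n_j}{G_j}&=\widetilde O\left(N\left(\frac{\kappa^2}k+p\kappa\right)\right)&&\text{if }2^j\geq k.
\end{align*}
The first case occurs only when $k>1$, and then $(1+p)k^2\leq(1+p)^{1/3}\kappa^{4/3}$. In all cases, $\kappa^2/k\leq2(1+p)^{1/3}\kappa^{4/3}$. Summing over the $J+1$ levels proves the stated complexity. \qed

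\paragraph{Interpretation.}
Without lookahead, the cost of a schedule is the amount of feedback it withholds. With lookahead, the number of runs it can select also matters. The ordered estimator gives the scheduler a binary choice in every round, and Theorem~\ref{thm:lower} converts these choices into a biased sample stream along the trajectory. Lemma~\ref{lem:uniform} shows that the nested estimator can absorb about one choice per $\sigma/\epsilon$ steps without a polynomial loss. Our lower bounds concern the stated methods with constant parameters. We do not know whether a method with deterministic queries can improve the exponent $10/3$ uniformly over $\mathcal A(1,\infty)$.

\end{document}
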